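\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{theorem}
\usepackage{hyperref}
\theoremstyle{change}

\newtheorem{definition}{Definition:}[section]
\newtheorem{proposition}[definition]{Proposition:}
\newtheorem{theorem}[definition]{Theorem:}
\newtheorem{lemma}[definition]{Lemma:}
{\theorembodyfont{\rmfamily}\newtheorem{remark}[definition]{Remark:}}
\newenvironment{proof}{{\bf Proof:}}{\qquad\hspace*{\fill}$\Box$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HB}{\mathbb{H}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bd}{\mathbf{d}}

\begin{document}

\title{Sharp bounds on the number of arcs for one-input linear control systems on nilpotent homogeneous spaces -- The totally singular case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Da Silva, Duman and Kizil proved that a singular linear control system on a planar homogeneous space of the Heisenberg group is controllable by joining any two states with four arcs of constant control. We determine how far a uniform bound of this kind extends. We consider one-input systems with bounded controls and nilpotent derivation on simply connected homogeneous spaces of nilpotent Lie groups.

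In dimension $n$, the ad-rank condition implies that $2n-1$ arcs suffice. For every $n\geq 2$, this number is needed on a homogeneous space of a Heisenberg group. On such spaces, a controllable system that fails the ad-rank condition needs a number of arcs that grows linearly along one direction of the center. For arbitrary nilpotent groups and algebraic data, the number of arcs needed in a ball of radius $R$ is either bounded or at least of order $\log\log R$, and a controllable system of dimension seven attains this order. With two transcendental parameters, the number can tend to infinity arbitrarily slowly.
\end{abstract}

\section{Introduction}

Linear control systems (LCSs) were carried from Euclidean spaces to matrix groups by Markus \cite{Markus}, and to connected Lie groups by Ayala and Tirao \cite{AT}. By a theorem of Jouan \cite{Jouan}, their projections to homogeneous spaces model the transitive control-affine systems whose vector fields are complete and generate a finite-dimensional Lie algebra. For the three-dimensional Heisenberg group, these projections were studied by Da Silva, Duman and Kizil \cite{AEO, DDK}. Singular systems on the group itself were treated later in \cite{DDR}.

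The only controllable systems found in \cite{DDK} have a nilpotent derivation. We call systems with this property \emph{totally singular}. The proof of \cite[Proposition 3.1]{DDK} gives more than controllability: any two points of the plane, however distant, are joined by at most four arcs of constant control. In this paper, we ask for the best such number, and for what replaces it on other homogeneous spaces.

The classical result on this question is Feldbaum's theorem \cite{Feldbaum}, by which $n$ arcs suffice for a controllable one-input linear system on $\R^n$ with real spectrum. See \cite{DOM} for time-optimal controls with complex spectrum. Among nonlinear results, the closest are due to Sharon and Margaliot \cite{SM}, who showed that five arcs reach every reachable point when the drift and the control field generate a nilpotent Lie algebra of step three, and to Margaliot \cite{Margaliot}, who showed that there is no uniform bound in step five. Kawski \cite{Kawski} found that small-time local controllability may require an increasing number of switchings. Our question concerns globally controllable systems of any step, with no restriction on time. For totally singular one-input LCSs on $n$-dimensional simply connected nilpotent homogeneous spaces, we prove the following.

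\begin{itemize}
\item Under the ad-rank condition, $2n-1$ arcs join any two points (Theorem \ref{upper}). For each $n\geq2$ this is optimal, already for Heisenberg groups (Theorem \ref{sharp}).
\item For Heisenberg groups, a controllable system has a uniform bound only if the ad-rank condition holds. Otherwise, the number of arcs grows linearly along one direction of the center (Theorem \ref{linear}).
\item For any nilpotent group, if the data are algebraic, then the number of arcs needed in the ball of radius $R$ is either bounded or eventually at least $c\log\log R$. For data of transcendence degree one, the same holds along a sequence of radii (Theorem \ref{gap}).
\item The order $\log\log R$ is attained with rational coefficients. In transcendence degree two there is no gap at all (Theorem \ref{examples}).
\end{itemize}

Section \ref{prelim} fixes the notation and puts the systems in triangular form. Section \ref{main} contains the proofs, divided according to whether the ad-rank condition holds. The separation of time scales in Lemma \ref{slow} is inspired by the stabilization of feedforward systems \cite{MP, Teel}, and Theorem \ref{sharp} uses the familiar coalescence of knots of splines. Theorem \ref{gap} applies effective quantifier elimination and Gelfond's criterion. The parameters in the last example are chosen in the manner of Khintchine's singular systems \cite{Khintchine}.

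\section{Preliminaries}\label{prelim}

\subsection{Control-affine systems and their arcs}

Throughout, $\Omega=[\omega^-,\omega^+]$ is a compact interval with $\omega^-<0<\omega^+$. Consider a system
$$\Sigma:\quad \dot{\bv}=f_0(\bv)+\omega f_1(\bv),\qquad \omega\in\Omega,$$
with piecewise constant controls and solutions $\varphi(\tau,\bv,\omega)$. An \emph{arc} is a solution with constant control on a compact time interval.

\begin{definition}
We denote by $\nu(\bv_0,\bv_1)$ the least number of arcs in a trajectory from $\bv_0$ to $\bv_1$, with value $\infty$ if there is no such trajectory. The supremum over all pairs of points is $\nu(\Sigma)$. If the state space is $\R^n$, we also put
$$\nu_\Sigma(R)=\sup\{\nu(\bv_0,\bv_1)~:~|\bv_0|,|\bv_1|\leq R\}.$$
\end{definition}

The system is controllable when all the numbers $\nu(\bv_0,\bv_1)$ are finite. Equivalent systems, that is, systems conjugated by a diffeomorphism, have the same $\nu(\Sigma)$. A polynomial change of coordinates with polynomial inverse distorts large radii by at most a power. It therefore does not affect comparisons of $\nu_\Sigma(R)$ with $\log\log R$.

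\subsection{Totally singular LCSs on nilpotent homogeneous spaces}

Let $G$ be a connected and simply connected nilpotent Lie group, and $L$ a closed connected subgroup. Let $\mathcal{X}$ be a linear vector field on $G$, that is, one whose flow consists of automorphisms, and let $\DC$ be the associated derivation of $\mathfrak g$. Assume that the flow preserves $L$, and let $B$ be a left-invariant vector field. Then $\mathcal X$ and $B$ project to vector fields $f_0$ and $f_1$ on $L\backslash G$, which define a one-input LCS. We write $o$ for the coset $L$ and $n=\dim L\backslash G\geq1$.

\begin{definition}
Such an LCS is totally singular if $\DC$ is nilpotent. It satisfies the ad-rank condition if its linearization at the equilibrium $(\bv,\omega)=(o,0)$ satisfies the Kalman rank condition.
\end{definition}

We will use the following standard description.

\begin{proposition}\label{triangular}
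Up to equivalence, the totally singular LCSs are the systems on $\R^n$ of the form
\begin{equation}\label{tri}
\dot x_k=F_k(x_0,x_1,\ldots,x_{k-1}),\qquad k=1,\ldots,n,\qquad x_0:=\omega,
\end{equation}
where each $F_k$ is a polynomial, affine in $\omega$, with $F_k(0)=0$. The point $o$ corresponds to the origin. The ad-rank condition holds if and only if $\frac{\partial F_k}{\partial x_{k-1}}(0)\neq0$ for all $k$.
\end{proposition}

\begin{proof}
Since $\DC$ is nilpotent, so is the group $\widehat G=G\rtimes\R$ defined by the flow of $\mathcal X$. With $\widehat L=L\rtimes\R$ we have $L\backslash G=\widehat L\backslash\widehat G$, and both $f_0$ and $f_1$ come from the right action of $\widehat G$. Choose connected subgroups $\widehat L=K_n\subset\cdots\subset K_0=\widehat G$, each normal and of codimension one in the next. Take $Y_k$ in $\mathfrak k_{k-1}$ but not in $\mathfrak k_k$. The map
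$$(x_1,\ldots,x_n)\mapsto \widehat L\exp(x_nY_n)\cdots\exp(x_1Y_1)$$
is a global chart in which the action is polynomial \cite[Sections 1.1 and 1.2]{CG}. The first $k$ coordinates describe $K_k\backslash\widehat G$. On that space, translation of $x_k$ is a left multiplication, so it commutes with the action. This gives (\ref{tri}).

Conversely, given (\ref{tri}), choose positive integer weights for $x_1,\ldots,x_n$ such that the weight of $x_k$ exceeds the weighted degree of $F_k$ in the state variables. Consider all fields $\sum P_k\partial_{x_k}$ in which $P_k$ is a polynomial of weighted degree less than the weight of $x_k$. They are complete and form a finite-dimensional nilpotent Lie algebra. Its simply connected group $G$ acts transitively on $\R^n$ from the right, and the isotropy group $L$ of the origin is connected. Since $f_0(0)=0$, we have $Lg\exp(\tau f_0)=L\exp(-\tau f_0)g\exp(\tau f_0)$. Hence $f_0$ is induced by a linear vector field whose derivation is inner, and so nilpotent.

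Finally, the linearization $(A,b)$ of (\ref{tri}) has $A$ strictly lower triangular. It satisfies the Kalman condition if and only if $A^{n-1}b\neq0$, and $A^{n-1}b=\prod_k\frac{\partial F_k}{\partial x_{k-1}}(0)\,\mathbf e_n$.
\end{proof}

By the \emph{data} of (\ref{tri}) we mean the coefficients of the $F_k$ together with $\omega^-$ and $\omega^+$.

\subsection{LCSs on the homogeneous spaces of Heisenberg groups}

Let $\HB_m$ be the Heisenberg group of dimension $2m+1$, and let $Z$ span the center of its Lie algebra. For $d\geq1$, consider the systems on $\R^{d+1}$
\begin{equation}\label{heis}
x^{(d)}=\omega,\qquad \dot z=Q(x,\dot x,\ldots,x^{(d-1)},\omega),
\end{equation}
where $Q$ is a polynomial of degree at most two, affine in $\omega$, with $Q(0)=0$. By Proposition \ref{triangular}, the ad-rank condition means that the coefficient of the monomial $x$ in $Q$ is nonzero.

\begin{proposition}\label{normal}
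It holds:
\begin{enumerate}
\item Every system (\ref{heis}) is a totally singular LCS on a homogeneous space of $\HB_d$.
\item A controllable totally singular LCS on $L\backslash\HB_m$ that fails the ad-rank condition is equivalent to a system (\ref{heis}), with $L\exp(rZ)$ corresponding to $(0,\ldots,0,r)$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. Put $x_k=x^{(d-k)}$ for $k=1,\ldots,d$. The fields $\partial_{x_k}$, $x_k\partial_z$ and $\partial_z$ span a transitive Heisenberg algebra that contains $f_1$. The drift vanishes at the origin, normalizes this algebra and acts on it nilpotently. So its flow is induced by unipotent automorphisms of $\HB_d$ that preserve the isotropy group.

2. If $Z\in\mathfrak l$, the system is a linear system on a vector space, and controllability would imply the Kalman condition. Hence $Z\notin\mathfrak l$, and $\mathfrak l$ is abelian. Write $\mathfrak g=\mathfrak l\oplus W\oplus\R Z$, where $d=\dim W\geq1$. In exponential coordinates, the projection onto $L\backslash\HB_m\simeq W\oplus\R Z$ is
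$$l+u+zZ\mapsto u+zZ-\tfrac12[l,u].$$
Since $\DC Z=0$, the field $\mathcal X+\omega B$ takes the value $\DC u+\omega(B+\frac12[u,B])$ at $u+zZ$. The projected system is therefore $\dot u=Au+\omega b$, $\dot z=Q(u,\omega)$, with $A$ nilpotent and $Q$ as above. The pair $(A,b)$ is controllable, so a linear change of $u$ gives (\ref{heis}).
\end{proof}

\section{The number of arcs of a totally singular LCS}\label{main}

The following table shows how the analysis of controllable systems is divided.

\begin{center}
\begin{tabular}{llll}
ad-rank & further assumption & number of arcs & Theorem\\ \hline
holds & none & at most $2n-1$, sharp & \ref{upper}, \ref{sharp}\\
fails & $G=\HB_m$ & linear along the center & \ref{linear}\\
fails & algebraic data & bounded or $\geq c\log\log R$, sharp & \ref{gap}, \ref{examples}\\
fails & none & can diverge arbitrarily slowly & \ref{examples}
\end{tabular}
\end{center}

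\subsection{The case where the ad-rank condition holds}

We work with (\ref{tri}) and rescale the coordinates so that $\frac{\partial F_k}{\partial x_{k-1}}(0)=1$ for all $k$. Let $\Sigma_k$ be the system formed by the first $k$ equations, with solutions $\varphi^k$. The next lemma shows that one long arc is enough to correct one more coordinate.

\begin{lemma}\label{slow}
Assume the ad-rank condition. Let $0\leq k<n$, and let $H$ be a smooth function on an open neighborhood of $0\in\R^k$. There exist $T>0$, an open neighborhood $V$ of $0\in\R^{k+1}$ and a smooth map $\omega:V\to\operatorname{int}\Omega$ such that $\varphi^{k+1}(-T,\bv,\omega(\bv))$ lies on the graph of $H$ for every $\bv\in V$.
\end{lemma}

\begin{proof}
Consider first $\bv=0$. Write $T=1/\delta$ and $\omega=\varepsilon\delta^k$, and put
$$\xi_0=\varepsilon,\qquad \xi_j(t)=\delta^{j-k}x_j(t/\delta),\quad j=1,\ldots,k+1.$$
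Then $\xi_j(0)=0$ and
$$\xi_j'=\delta^{-(k-j+1)}F_j\left(\delta^k\xi_0,\delta^{k-1}\xi_1,\ldots,\delta^{k-j+1}\xi_{j-1}\right).$$
Since $F_j(0)=0$, the right-hand side is a polynomial in $(\delta,\xi)$. At $\delta=0$ it equals $\xi_{j-1}$ for $j\leq k$, and $\xi_k+O(\xi_k^2)$ for $j=k+1$. Hence the functions $\Xi_j(\varepsilon,\delta)=\xi_j(-1)$ are polynomials that satisfy
$$\Xi_j(0,\delta)=0\qquad\mbox{and}\qquad \frac{\partial\Xi_{k+1}}{\partial\varepsilon}(0,0)=\frac{(-1)^{k+1}}{(k+1)!}.$$
The point $\varphi^{k+1}(-T,0,\omega)$ lies on the graph of $H$ exactly when
$$E(\varepsilon,\delta):=\Xi_{k+1}-\delta H\left(\delta^{k-1}\Xi_1,\ldots,\Xi_k\right)=0.$$
The function $E$ is smooth near $(0,0)$, with $E(0,0)=0$ and $\partial_\varepsilon E(0,0)\neq0$. So, for small $\delta>0$, it has a simple zero $\varepsilon(\delta)$, and $\varepsilon(\delta)\to0$ as $\delta\to0$. Fix such a $\delta$ with $\varepsilon(\delta)\delta^k\in\operatorname{int}\Omega$. Because the zero is simple, the implicit function theorem continues it smoothly to all $\bv$ near $0$.
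\end{proof}

\begin{theorem}\label{upper}
Let $\Sigma$ be a totally singular LCS of dimension $n$ that satisfies the ad-rank condition. Then $\nu(\bv,o)\leq n$ and $\nu(o,\bv)\leq n$ for every $\bv$, and
$$\nu(\Sigma)\leq 2n-1.$$
\end{theorem}

\begin{proof}
Fix $\bv_0\in\R^n$. We prove the following by induction on $k=0,\ldots,n$.

\begin{quote}
$(*)_k$ There is a family of controls with $k$ arcs, with fixed durations and with values depending smoothly on $\xi$ near $0\in\R^k$, that steers $\Sigma_k$ from the projection of $\bv_0$ to $\xi$.
\end{quote}

The case $k=0$ is trivial. Given $(*)_k$, apply these controls to $\Sigma_{k+1}$. The endpoints form the graph of a smooth function $H$, and appending the arc of Lemma \ref{slow} gives $(*)_{k+1}$.

In particular, $\nu(\bv_0,0)\leq n$. The time-reversed system satisfies the same hypotheses, so $\nu(0,\bv_0)\leq n$ as well.

Now let $\bv_1$ be another point. By $(*)_{n-1}$ for the time-reversed system, $\bv_1$ is reached with $n-1$ arcs from some point $r\mathbf e_n$. Translation along $\mathbf e_n$ preserves (\ref{tri}), so $\nu(\bv_0,r\mathbf e_n)=\nu(\bv_0-r\mathbf e_n,0)\leq n$. The result follows by concatenation.
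\end{proof}

Compared with Feldbaum's theorem, we have lost $n-1$ arcs. A single quadratic term makes all of them necessary.

\begin{theorem}\label{sharp}
Let $n\geq2$ and $d=n-1$. For every $\Omega$, the system
$$\Sigma:\quad x^{(d)}=\omega,\qquad \dot z=x^2+x,$$
on an $n$-dimensional homogeneous space of $\HB_d$, satisfies the ad-rank condition and has $\nu(\Sigma)=2n-1$.
\end{theorem}

\begin{proof}
Only the lower bound remains to be shown. For $\rho>0$, let $\bv_0$ and $\bv_1$ be the states with $x=\rho$ and $\dot x=\cdots=x^{(d-1)}=0$, and with $z=0$ and $z=-1$, respectively. Suppose that $\nu(\bv_0,\bv_1)\leq2d$ for a sequence $\rho\to\infty$. If $T$ is the duration of the corresponding trajectory, define
$$\psi_\rho(t)=\frac{\rho-x(Tt)}{\rho+1/2}\quad\mbox{for }t\in[0,1],\qquad \psi_\rho(t)=0\quad\mbox{otherwise}.$$
Since $\int_0^T(x^2+x)\,d\tau<0$, the mean of $(x+1/2)^2$ is less than $1/4$. Thus
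\begin{equation}\label{close}
\|\psi_\rho-1\|_{L^2(0,1)}<\frac1{2\rho+1}.
\end{equation}

The function $\psi_\rho$ is of class $C^{d-1}$ on $\R$, and its $d$-th derivative is piecewise constant. Its distributional derivative of order $d+1$ is therefore a combination of Dirac masses at no more than $2d+1$ points of $[0,1]$. Let $P_\rho$ be a monic polynomial of degree $2d+1$ that vanishes at these points and has all its roots in $[0,1]$. For every smooth function $\chi$,
$$\int_0^1\psi_\rho\,(\chi P_\rho)^{(d+1)}\,dt=0.$$
Along a subsequence, $P_\rho$ converges to a monic polynomial $P$ of degree $2d+1$. By (\ref{close}), we get
$$(\chi P)^{(d)}(1)=(\chi P)^{(d)}(0)\qquad\mbox{for every smooth }\chi.$$
The derivatives of $\chi$ up to order $d$ can be prescribed freely at $0$ and at $1$. Hence $P$ has a zero of order at least $d+1$ at each of these points, which is impossible in degree $2d+1$. So $\nu(\bv_0,\bv_1)\geq 2d+1=2n-1$ for all large $\rho$.
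\end{proof}

\begin{remark}
In the notation of \cite{DDK}, the case $n=2$ is the system $\Sigma_{1,0}$ given by $\dot s=\omega$, $\dot t=s^2+s$, with $\beta=\lambda=0$, $\alpha=2$ and $\gamma=1$. It is left out of \cite{AEO, DDK} by the requirement that $\alpha=0$ when $\gamma\neq0$. That requirement is not needed here: $\DC(\mathbf e_1,0)=0$, so the flow fixes $L=\R\mathbf e_1\times\{0\}$ pointwise. This system needs three arcs. By contrast, the substitution $t\mapsto t-(cs+as^2/2)/b$ turns the system of \cite[Proposition 3.1]{DDK} into a double integrator, for which two arcs suffice.
\end{remark}

\subsection{The case where the ad-rank condition fails}

\subsubsection{The subcase of Heisenberg groups:}

Here a uniform bound never exists.

\begin{theorem}\label{linear}
Let $\Sigma$ be a controllable totally singular LCS on $L\backslash\HB_m$ that fails the ad-rank condition. There are a generator $Z$ of the center of the Lie algebra and a constant $C>0$ such that
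$$C^{-1}r\leq\nu\left(o,L\exp(rZ)\right)\leq Cr\qquad\mbox{for all }r\geq1.$$
\end{theorem}

\begin{proof}
We use the form (\ref{heis}). Call a trajectory on $[0,T]$ a loop if $x,\ldots,x^{(d-1)}$ vanish at both ends. The monomial $x$ does not occur in $Q$, so integration by parts along a loop gives
$$z(T)-z(0)=\int_0^T\sum_{j=0}^{d-1}c_j\left(x^{(j)}\right)^2d\tau,$$
where the constants $c_j$ depend only on $Q$. By controllability, they are not all zero. Let $c_k$ be the first nonzero one, and rescale $Z$ so that $c_k=-1$.

For the upper bound, fix a loop that increases $z$ by $1$, and let $N_0$ be its number of arcs. Multiplying its control by $\eta\in[0,1]$ gives a loop that increases $z$ by $\eta^2$. So $N_0\lceil r\rceil$ arcs increase $z$ by $r$.

For the lower bound, take a loop with $N$ arcs. Put $y=x^{(k)}$, extended by zero after time $T$, and $e=d-k$, so that $y^{(e)}=\omega$. For an interval $I$ of length $\ell$, let
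$$J_I(y)=\int_I\Bigl(-y^2+\sum_{j=1}^{e-1}c_{k+j}\bigl(y^{(j)}\bigr)^2\Bigr)d\tau.$$
By scaling, polynomials $P$ of degree at most $e$ satisfy $\|P^{(j)}\|\leq C_1\ell^{-j}\|P\|$ in $L^2(I)$, where $C_1$ depends only on $e$. We can therefore fix $\ell$, depending only on the system, such that
\begin{equation}\label{window}
J_I(P)\leq-\tfrac12\|P\|^2\qquad\mbox{whenever }\deg P\leq e.
\end{equation}

Divide $[0,\infty)$ into intervals of length $\ell$. If no arc ends in the interior of $I$, then $J_I(y)\leq0$ by (\ref{window}). There are at most $N$ other intervals. On each of them, let $P$ be the Taylor polynomial of $y$ of degree $e-1$ at the left endpoint. Since $\Omega$ is bounded, $y-P$ and its derivatives of order less than $e$ are bounded on $I$ by a constant that depends only on the system. Expanding the quadratic form, we obtain
$$J_I(y)\leq-\tfrac12\|P\|^2+C_2\|P\|+C_2\leq C_3.$$
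Summing over all intervals gives $z(T)-z(0)\leq C_3N$.
\end{proof}

\begin{remark}
The theorem applies to $\ddot x=\omega$, $\dot z=\dot x^2-x^2$, on a three-dimensional homogeneous space of $\HB_2$. Systems of this type are familiar from the study of quadratic obstructions \cite{BM}. To check controllability, take a nonzero loop $x$. For each $\mu>0$, the loop $\varepsilon x(\mu\tau)$ is admissible for small $\varepsilon$, and it changes $z$ by $\varepsilon^2(\mu\int\dot x^2-\mu^{-1}\int x^2)$. Both signs occur, so scaling and repeating loops produces any change of $z$.

There is no such example for $\HB_1$. In that case either $d=1$, or $d=2$ and $L$ is trivial, which forces $c_0=0$. So at most one $c_j$ is nonzero, and loops cannot move $z$ in both directions. This agrees with \cite[Theorem 4.1]{DDR}. Consequently, three is the best uniform bound for the controllable totally singular LCSs on the plane studied in \cite{DDK}.
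\end{remark}

\subsubsection{The subcase of data with transcendence degree at most one:}

For general nilpotent groups, we use two known results.

\begin{itemize}
\item[(QE)] \cite[Theorem 14.16]{BPR} Consider a prenex formula over $\R$ with $l$ free variables and two blocks of quantifiers, of sizes $k_1$ and $k_2$. Assume that its polynomials have degree at most $D\geq2$ and integer coefficients of bitsize at most $b$. Then it is equivalent to a quantifier-free formula whose polynomials have degree $D^{O(k_1k_2)}$ and integer coefficients of bitsize $bD^{O(k_1k_2l)}$.

\item[(G)] (A special case of Gelfond's criterion, see \cite{Brownawell}.) Let $\xi$ be transcendental and $A>1$. If $a_N\in\Z[X]$ are nonzero polynomials with degree and logarithmic height at most $A^N$, then $|a_N(\xi)|\geq\exp(-A^{3N})$ for infinitely many $N$.
\end{itemize}

\begin{theorem}\label{gap}
Let $\Sigma$ be a system (\ref{tri}) with $\nu(\Sigma)=\infty$. It holds:
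\begin{itemize}
\item[(1)] If the data are algebraic numbers, then $\displaystyle\liminf_{R\to\infty}\frac{\nu_\Sigma(R)}{\log\log R}>0$;
\item[(2)] If the data generate a field of transcendence degree one over $\Q$, then $\displaystyle\limsup_{R\to\infty}\frac{\nu_\Sigma(R)}{\log\log R}>0$.
\end{itemize}
\end{theorem}

\begin{proof}
The data are algebraic over $\Q(\xi)$, where $\xi=0$ in case (1) and $\xi$ is a real transcendental number in case (2). Each datum is the only root, in some rational interval, of a polynomial with coefficients in $\Z[\xi]$. So there is a quantifier-free formula $\Delta(X,\mathbf c)$ with integer coefficients such that $\Delta(\xi,\mathbf c)$ holds exactly when $\mathbf c$ is the vector of data.

By triangularity, the endpoint of an arc is a fixed polynomial with rational coefficients in the initial point, the duration, the control value and $\mathbf c$. Introduce variables for the intermediate points, the nonnegative durations and the values of $N$ arcs. The inequality $\nu_\Sigma(R)\leq N$ is then expressed, at $X=\xi$, by the following formula:
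\begin{quote}
for all $\mathbf c,\bv_0,\bv_1$ there exist values of these variables such that, if $\Delta(X,\mathbf c)$ holds and $|\bv_0|^2,|\bv_1|^2\leq R^2$, then they describe an admissible trajectory from $\bv_0$ to $\bv_1$.
\end{quote}
Its free variables are $X$ and $R$, and its blocks have sizes $O(1)$ and $O(N)$. Its degrees and bitsizes do not depend on $N$. By (QE), it is equivalent to a quantifier-free formula in polynomials $P\in\Z[X,R]$ of degree and bitsize at most $A^N$, for some $A>1$.

Since $\nu(\Sigma)=\infty$, the number $R_N=\sup\{R\geq0:\nu_\Sigma(R)\leq N\}$ is finite. At $X=\xi$, the truth value of the formula is not constant near $R_N$. Hence $R_N$ is a root of some $P(\xi,\cdot)$ that is not identically zero. Write its leading coefficient as $a_N(\xi)\neq0$, where $a_N\in\Z[X]$ is the corresponding coefficient of $P$. After enlarging $A$, Cauchy's bound on roots gives
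$$R_N\leq1+\frac{\exp(A^N)}{|a_N(\xi)|}.$$
In case (1), we have $|a_N(0)|\geq1$, so $R_N\leq\exp(A_1^N)$ for some $A_1$ and all $N\geq1$. In case (2), (G) gives such a bound for infinitely many $N$. Since $\nu_\Sigma(R)>N$ whenever $R>R_N$, both assertions follow.
\end{proof}

\subsubsection{The slowest systems:}

We now show that neither the rate nor the transcendence degree in Theorem \ref{gap} can be improved. The idea is to make a large decrease of the last coordinate possible only after the system has followed an orbit that comes very close to a point it never reaches.

Let $g(p,q)$ be a real polynomial of degree two. Let $\Gamma$ be the graph with vertex set $\R$ in which $p$ and $q$ are adjacent if $g(p,q)g(q,p)=0$. Fix $\sigma,\theta\in\R$ and a bounded interval $J$. For $\lambda\geq1$, let $m(\lambda)$ be the least length of a path in $\Gamma$ that stays in $J$, starts at $\sigma$ and ends within $1/\lambda$ of $\theta$. We assume:

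\begin{itemize}
\item[(H1)] In each variable, $g$ has positive degree and constant leading coefficient. Moreover, $g(p,p)\not\equiv0$.
\item[(H2)] The points $\sigma$ and $\theta$ lie in different components of $\Gamma$.
\item[(H3)] The number $m(\lambda)$ is finite, and $m(\lambda)=o(\sqrt\lambda)$ as $\lambda\to\infty$.
\end{itemize}

We use coordinates $(s,y,w,z)$ on $\R^7$, where $y=(h,a,b,c)$. For $p\in\R$, put
$$y_p=(1,p,p,p)\qquad\mbox{and}\qquad E_p(y)=|y-hy_p|^4.$$
In the $(y,w)$-space, take the following basis $\bd_j$ and nonnegative polynomials $C_j$:
$$\begin{array}{ll}
\bd_1=\partial_a, & C_1=(b-c)^4,\\[2pt]
\bd_2=\partial_b, & C_2=\left(h^2g(c/h,a/h)\right)^2,\\[2pt]
\bd_3=\partial_c, & C_3=(a-b)^4,\\[2pt]
\bd_4=\partial_h+\sigma(\partial_a+\partial_b+\partial_c),\qquad & C_4=E_\sigma(y),\\[2pt]
\bd_5=\partial_w, & C_5=E_\theta(y)+w^2.
\end{array}$$
One may think of $C_j$ as the price of moving along $\bd_j$. Note that $C_1,\ldots,C_4$ are homogeneous of degree four in $y$. The direction of motion is selected by the polynomials
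$$S_i(s)=\prod_{k\in\{-5,\ldots,5\},\ k\neq i}\left(\frac{s-k}{i-k}\right)^2,\qquad i=\pm1,\ldots,\pm5.$$
Our system is
$$\left(\Sigma_{g,\sigma,\theta}\right):\left\{
\begin{array}{l}
\dot s=\omega\\[3pt]
(\dot y,\dot w)=\sum_{j=1}^5\left(S_j(s)-S_{-j}(s)\right)\bd_j\\[3pt]
\dot z=\sum_{j=1}^5\left(S_j(s)+S_{-j}(s)\right)C_j-h^3\left(S_5(s)-S_{-5}(s)\right).
\end{array}\right.$$
It has the form (\ref{tri}), with degrees bounded independently of $g,\sigma,\theta$. By the proof of Proposition \ref{triangular}, all these systems are totally singular LCSs on the same homogeneous space.

\begin{lemma}\label{construct}
Under (H3), the system $\Sigma=\Sigma_{g,\sigma,\theta}$ is controllable. There is $K\geq1$ such that $\nu_\Sigma(R)\leq30\,m(R^K)+82$ for all large $R$.
\end{lemma}

\begin{proof}
Fix $\omega_0>0$ with $\pm\omega_0\in\Omega$. In the \emph{move} $(j,\rho)$, the variable $s$ travels along $0\to5\to-5\to0$ at speed $\omega_0$, and pauses once, for time $|\rho|$, at $s=j\operatorname{sgn}\rho$. A move has at most five arcs. The polynomials $S_i-S_{-i}$ are odd, so the move translates $(y,w)$ by exactly $\rho\bd_j$. The total travel time is constant. During the pause, $(y,w)$ runs along the segment between its initial and final positions, shifted by a vector of bounded length. We call the change in $z$ the \emph{cost}.

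\begin{itemize}
\item[Step 1.] A loop of very negative cost, based at $(s,y,w)=0$.

Let $\lambda$ be large, and let $\sigma=p_0,\ldots,p_m$ be a path that realizes $m=m(\lambda)$. All moves in this step have $y=O(\lambda)$ and $w=O(\lambda^{3/2})$, so the travel in each of them costs $O(\lambda^4)$. Call a move with $j\leq4$ \emph{cheap} if $C_j$ vanishes on its segment. Its pause lasts $O(\lambda)$ and has $\dot z=C_j=O(\lambda^3)$. A cheap move therefore costs $O(\lambda^4)$.

The cheap move $(4,\lambda)$ takes $y$ from $0$ to $\lambda y_\sigma$. Three cheap moves take $\lambda y_{p_i}$ to $\lambda y_{p_{i+1}}$: we change $a,b,c$ in this order if $g(p_i,p_{i+1})=0$, and in the opposite order if $g(p_{i+1},p_i)=0$.

At $y=\lambda y_{p_m}$, perform the move $(5,\lambda^{3/2})$. During its pause $E_\theta=O(1)$, so $\dot z=w^2-\lambda^3+O(\lambda^2)$. Its cost is $-\frac23\lambda^{9/2}+O(\lambda^4)$. Then undo the cheap moves, and finish at $y=0$ with the move $(5,-\lambda^{3/2})$, which costs $\frac13\lambda^{9/2}+O(\lambda^4)$. The resulting loop has $6m+4$ moves. By (H3), its cost is
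$$-\tfrac13\lambda^{9/2}+O\left((m+1)\lambda^4\right)\leq-\tfrac14\lambda^{9/2}.$$

\item[Step 2.] Loops of positive cost, with the same base point.

The moves $(5,\rho)$ and $(5,-\rho)$ form a loop whose cost is continuous in $\rho>0$ and equals $\frac23\rho^3+O(\rho^2)$ for large $\rho$. So this cost takes every value in some interval $[z_0,\infty)$.

\item[Step 3.] Joining two points $\bv_0,\bv_1$ of norm at most $R$.

Starting at $\bv_0$, one arc brings $s$ to $0$ and five moves bring $(y,w)$ to $0$. Five more moves and one arc then give the first six coordinates of $\bv_1$. All durations and coordinates are polynomially bounded in $R$. Hence the final error in $z$ is at most $R^K$, for a fixed $K$ and large $R$.

At the moment when $(s,y,w)=0$, insert the loop of Step 1 with $\lambda=R^K$. Since $\frac14R^{9K/2}-R^K\geq z_0$ for large $R$, a loop from Step 2 then makes the error exactly zero. In total we use two arcs and $6m(R^K)+16$ moves.
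\end{itemize}
\end{proof}

It remains to exclude shortcuts. For a curve $y(\tau)$ in $\R^4$, write $\dot y=\sum_{j=1}^4v_j\bd_j$ and define
$$\Lambda(y)=\sum_{j=1}^4\int C_j(y)|v_j|\,d\tau.$$
This quantity does not depend on the parametrization or the orientation, and $\Lambda(\kappa y)=|\kappa|^5\Lambda(y)$ for $\kappa\in\R$. Along an arc of $\Sigma_{g,\sigma,\theta}$, both $y$ and $w$ are polynomials in time of degree at most $21$.

\begin{lemma}\label{rigid}
Assume (H1) and (H2). For each $N$ there is $\eta>0$ with the following property. If a continuous curve $y$ consists of at most $N$ polynomial pieces of degree at most $21$, and joins a point within $\eta$ of $y_\theta$ to $0$, then $\Lambda(y)\geq\eta$.
\end{lemma}

\begin{proof}
We call the following lines of the hyperplane $h=1$ \emph{free}:
$$\{b=c=p\},\qquad \{c=p,\ a=q\}\ \mbox{ with }g(p,q)=0,\qquad \{a=b=q\}.$$
They are parallel to $\bd_1$, $\bd_2$ and $\bd_3$, respectively. The numbers $p,q$ that appear are the \emph{labels} of the line. The labels of a free line lie in one component of $\Gamma$, and two free lines that meet have a common label. By (H1), each number labels only finitely many free lines.

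Let $X_0$ be the free line $\{b=c=\theta\}$, which contains $y_\theta$. Let $X_{i+1}$ be the union of the free lines that meet $X_i$. Each $X_i$ is a finite union of lines with labels in the component of $\theta$. By (H2), it does not contain $y_\sigma$.

\begin{itemize}
\item[Step 1.] A polynomial curve with $\Lambda=0$ that starts in $X_i$ lies in $X_{i+1}$.

For each $j$, one of the polynomials $C_j(y(\tau))$ and $v_j(\tau)$ vanishes identically. At the initial point $C_4>0$, so $v_4\equiv0$ and $h\equiv1$. If $a$ is nonconstant, then $b\equiv c$. If $c$ is nonconstant, then $a\equiv b$. If $b$ is nonconstant, then $g(c,a)\equiv0$.

If two of $a,b,c$ were nonconstant, these implications would give $a\equiv b\equiv c$ and $g(a,a)\equiv0$, against (H1). So the curve is constant or lies in a free line.

\item[Step 2.] Far from the origin, it is expensive to leave a free line.

Let $\ell$ be a free line parallel to $\bd_j$. In the tube $\operatorname{dist}(y,\ell)\leq1/2$, we have $1/2\leq h\leq3/2$, and only one of $a,b,c$ is unbounded. By (H1), every $C_i$ with $i\leq4$ and $i\neq j$ tends to infinity with this coordinate. So these three prices are at least $1$ on the part of the tube where $|y|\geq r$, if $r$ is large enough.

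Motion along $\bd_j$ does not change the distance to $\ell$. Hence, while a curve stays in this part of the tube, its distance to $\ell$ changes by at most $|\bd_4|\Lambda(y)$.

\item[Step 3.] Passing to the limit.

If the lemma fails, there is a sequence of such curves, ending at $0$, with initial points tending to $y_\theta$ and with $\Lambda\to0$. Put $M=43N$, and choose $r$ so that Step 2 applies to every line in $X_M$. Each curve can be cut into $M$ polynomial pieces, possibly trivial, each contained in $\{|y|\leq r\}$ or in $\{|y|\geq r\}$. Passing to a subsequence, we may assume that the order of inner and outer pieces is the same for all curves.

We claim that, along a further subsequence, the distance from the end of the $i$-th piece to $X_i$ tends to zero. For $i=0$, meaning the initial points, this holds by assumption. Suppose that it holds for $i$.

If the next piece is outer, we may assume that its initial points approach a fixed line $\ell\subset X_i$. By Step 2, the piece eventually never leaves the tube, and its largest distance to $\ell$ tends to zero.

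If the next piece is inner, parametrize it affinely by $[0,1]$. Bounded polynomials of bounded degree have a subsequence that converges together with its derivatives. The limit starts in $X_i$ and has $\Lambda=0$, so it lies in $X_{i+1}$ by Step 1.

This proves the claim. It follows that $0\in X_M$, which is impossible because $h=1$ on $X_M$.
\end{itemize}
\end{proof}

\begin{lemma}\label{unbounded}
Under (H1) and (H2), we have $\nu(\Sigma_{g,\sigma,\theta})=\infty$.
\end{lemma}

\begin{proof}
It is enough to show that, for each $N$, the final value of $z$ is bounded below on the trajectories that start at the origin and have at most $N$ arcs. Take such a trajectory on $[0,T]$, and let
$$I=\left\{\tau\in[0,T]~:~E_\theta(y)+w^2<|h|^3\right\}.$$
Since $S_j+S_{-j}\geq|S_j-S_{-j}|$, we have
$$z(T)\geq\Lambda(y)+\int_0^T\left(C_5-|h|^3\right)|\dot w|\,d\tau\geq\Lambda(y)-\int_I|h|^3|\dot w|\,d\tau.$$
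We may assume that $I$ is nonempty. Put $H=\sup_I|h|>0$. On $I$ we have $|w|\leq H^{3/2}$, and $[0,T]$ is a union of at most $21N$ intervals on which $w$ is monotone. Therefore
\begin{equation}\label{balance}
z(T)\geq\Lambda(y)-42NH^{9/2}.
\end{equation}

Let $\eta$ be given by Lemma \ref{rigid}. If $H\leq\eta^{-4}$, then (\ref{balance}) is already the required bound. Otherwise, choose $\tau_*$ in the closure of $I$ with $|h(\tau_*)|=H$. The curve $y/h(\tau_*)$, restricted to $[0,\tau_*]$, joins $0$ to a point where $h=1$ and $E_\theta\leq1/H$. That point is within $\eta$ of $y_\theta$. By Lemma \ref{rigid} and homogeneity, $\Lambda(y)\geq\eta H^5$. Since $\eta H^5-42NH^{9/2}$ is bounded below for $H\geq0$, the proof is complete.
\end{proof}

We can now give the examples.

\begin{theorem}\label{examples}
There is a seven-dimensional homogeneous space of a nilpotent Lie group on which, for every $\Omega$, it holds:
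\begin{itemize}
\item[(1)] There are a controllable totally singular LCS $\Sigma$ with rational coefficients and a constant $C>0$ such that, for all large $R$,
$$C^{-1}\log\log R\leq\nu_\Sigma(R)\leq C\log\log R;$$
\item[(2)] Let $\psi:[1,\infty)\to[1,\infty)$ be nondecreasing and unbounded. There are $\mu,\theta\in\R$ and a controllable totally singular LCS $\Sigma$ with coefficients in $\Q[\mu,\theta]$ such that $\nu_\Sigma(R)\to\infty$ and $\nu_\Sigma(R)\leq\psi(R)$ for all large $R$.
\end{itemize}
\end{theorem}

\begin{proof}
(1) Take $g(p,q)=q-p^2$, $\sigma=1/2$, $\theta=0$ and $J=[0,1]$. Then (H1) holds, and so does (H2), because the component of $0$ is $\{0\}$. The path $p_i=2^{-2^i}$ gives $m(\lambda)\leq\lceil\log_2\log_2\lambda\rceil$ for $\lambda\geq2$. Lemma \ref{construct} now yields controllability and the upper bound.

Enlarging $\Omega$ cannot increase $\nu_\Sigma(R)$, so for the lower bound we may assume that its endpoints are rational. The bound then follows from Lemma \ref{unbounded} and Theorem \ref{gap}.

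\medskip

(2) We may assume that $\psi(R)\leq R$. Put $\chi(\lambda)=\sqrt{\psi(\log\lambda)}$ for $\lambda\geq3$. Take
$$g(p,q)=(q-p-1)(q-p-\mu),\qquad\sigma=0,\qquad J=[-1,2],$$
with $\mu\in(0,1)$ irrational. Then (H1) holds, and the component of $\sigma$ is $\Z+\mu\Z$.

We define $\mu$ by its continued fraction, with convergents $P_i/Q_i$ for $i\geq1$. Choose the partial quotients successively, all at least $3$ and so large that
$$\chi(Q_{i+1}/2)\geq M_i:=\sum_{j=1}^i(P_j+Q_j).$$
The numbers $\delta_i=|Q_i\mu-P_i|$ satisfy $\delta_i<1/Q_{i+1}$ and $\delta_{i+1}<\delta_i/3$. The sums $\sum_i\varepsilon_i\delta_i$ with $\varepsilon_i\in\{0,1\}$ are therefore distinct points of $[0,1]$. There are uncountably many of them, so we can choose one, $\theta$, outside $\Z+\mu\Z$. This gives (H2).

The $i$-th partial sum $\theta_i$ of $\theta$ lies within $2\delta_{i+1}$ of $\theta$, and is a sum of at most $M_i$ terms equal to $\pm1$ or $\pm\mu$. Starting at $0$, add one of the positive terms when the current value is below $\theta_i$, and one of the negative terms when it is above. This gives a path to $\theta_i$ that stays in $J$. Hence
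$$\frac1{2\delta_i}\leq\lambda\leq\frac1{2\delta_{i+1}}\quad\Longrightarrow\quad m(\lambda)\leq M_i\leq\chi(Q_{i+1}/2)\leq\chi(\lambda).$$
In particular, (H3) holds. By Lemma \ref{construct}, the system is controllable and
$$\nu_\Sigma(R)\leq30\sqrt{\psi(K\log R)}+82\leq\psi(R)$$
for all large $R$. Finally, $\nu_\Sigma(R)\to\infty$ by Lemma \ref{unbounded}.
\end{proof}

\end{document}
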